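# CQE under Epistemic Dependencies: When Is the Intersection of Censors Safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Controlled Query Evaluation (CQE) under epistemic dependencies (EDs), queries can be answered over the intersection of all optimal ground atom censors. This intersection may violate the policy, although it is known not to when the EDs are all full or all linear. We ask which other policies are *safe*, i.e. have a compliant intersection on every ABox.

First, we consider classes of EDs that are closed under renaming of predicates and contain all the EDs that are both full and linear. We show that if such a class only yields safe policies, then it lies within one of the two known classes, up to equivalence over the empty TBox. Then, we show that safety becomes undecidable just outside either class. This happens for the empty TBox and acyclic policies made of full EDs and any one fixed self-join-free ED that is not full. It also happens for DL-Lite$_\mathcal R$ TBoxes and acyclic policies whose EDs themselves have the shape of DL-Lite$_\mathcal R$ axioms. Finally, for DL-Lite$_\mathcal R$ TBoxes, we determine which self-join-free denials can be added to the linear EDs while keeping safety decidable: exactly those in which no two atoms share a variable.

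## 1 Introduction

An organization that opens an ontology to queries must take into account what users can deduce from the answers. *Controlled Query Evaluation* (CQE) [4] does so by fixing a policy and answering through a *censor*, a policy-compliant part of the consequences of the ontology. In our setting, an ontology consists of a TBox and an ABox, and censors are sets of ground atoms, called *GA censors* [8]. The policy is a set of *epistemic dependencies* (EDs) [7], each stating that one query may be known only if another is known too.

There are usually many *optimal* (inclusion-maximal) GA censors. Marconi, Ricci and Rosati [16] answer queries over their intersection. They observe that the intersection need not be a censor, and prove that it is one if the EDs are all *full* (no existential variable in the head) or all *linear* (one atom in the body). Their subsequent analysis is confined to these two classes.

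*Example 1.* A funding agency may announce a project only together with one of its sponsors:

$$\tau:\quad \forall x\,(K\,\mathsf{Project}(x)\to K\,\exists y\,\mathsf{fundedBy}(x,y)).$$

Consider two further requirements. The first hides military funding, and the second hides that two rival firms fund the same project:

$$\delta_1:\quad \forall x,y\,(K(\mathsf{fundedBy}(x,y)\wedge \mathsf{Military}(y))\to K\bot),$$

$$\delta_2:\quad \forall x\,(K(\mathsf{fundedBy}(x,\mathsf{acme})\wedge \mathsf{fundedBy}(x,\mathsf{zenith}))\to K\bot).$$

Let the TBox be empty. The policy $\{\tau,\delta_1\}$ is neither full nor linear, yet its intersection is always a censor. Indeed, some optimal censor contains all the $\mathsf{Military}$ facts. The $\mathsf{fundedBy}$ facts of this censor take part in no conflict, so they belong to every optimal censor and provide the sponsors required by $\tau$.

The policy $\{\tau,\delta_2\}$, adapted from [16, Example 3], behaves differently. If project $p$ is funded by exactly the two firms, the intersection contains $\mathsf{Project}(p)$ and no sponsor of $p$. Nothing else can cause this outcome, so a user who knows the policy learns the secret. (A comment in the source file of [16] describes a similar attack.) ∎

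We call a TBox and a policy *safe* if, for every ABox, the intersection of the optimal GA censors is a censor. The example raises two questions. Is there a third class of EDs that guarantees safety? Failing that, can a designer check whether a given policy is safe?

We answer the first question negatively, for classes that are closed under renaming of predicates and contain all the EDs that are both full and linear (Theorem 1). We then show that the check is impossible in general, even very close to the two safe classes. Call an ED *self-join-free* if no predicate occurs twice in it.

- Adding any single self-join-free, non-full ED to the full EDs makes safety undecidable, even for acyclic policies and the empty TBox (Theorem 2).
- With DL-Lite$_\mathcal R$ TBoxes, safety is undecidable for acyclic policies made of the *binary* EDs of [16] and denials with at most two atoms (Theorem 3). These policies have no constants, functionality or role composition.
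- With DL-Lite$_\mathcal R$ TBoxes, adding the renamed copies of a self-join-free denial to the linear EDs keeps safety decidable if and only if no two atoms of the denial share a variable (Theorems 4 and 5).

To our knowledge, [16, Theorem 1 and Example 3] are the only earlier results on safety under EDs. For censors made of conjunctive queries the problem does not arise, as their intersection preserves confidentiality under all EDs [7]. Intersections of maximal consistent subsets also underlie the IAR semantics for inconsistent data [12]. Its data complexity under existential rules is studied in [17], where the database is part of the input. Other disclosure problems that quantify over all databases are studied in [3].

The next two sections fix the notation and define safety. Section 4 characterizes the safe classes, and Section 5 proves the undecidability results. The decidable case is treated in Section 6, and open problems are collected in Section 7.

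## 2 Preliminaries

We use unary predicates (*concepts*), binary predicates (*roles*), constants (*individuals*) and variables. A *fact* is a ground atom, and an *ABox* is a finite set of facts. We identify a conjunction of atoms with the set of its atoms. A *match* of it in a set of facts is a substitution that sends all its atoms into that set. Conjunctive queries (CQs) and their unions (UCQs) may contain constants.

All TBoxes in this paper are in DL-Lite$_\mathcal R$. They are finite sets of inclusion and disjointness axioms, either between expressions $A$, $\exists R$, $\exists R^-$ or between expressions $R$, $R^-$. We write $\mathsf{cl}_\mathcal T(\mathcal A)$ for the set of facts entailed by $\mathcal T\cup\mathcal A$.

**Proposition 1 ([6]).** *From a TBox $\mathcal T$ and a CQ $q$ one can compute a UCQ $q_\mathcal T$ such that, for every ABox $\mathcal A$ consistent with $\mathcal T$, we have $\mathcal T\cup\mathcal A\models q(\mathbf c)$ iff $q_\mathcal T(\mathbf c)$ is true in $\mathcal A$. If $q$ has one atom, so does every disjunct of $q_\mathcal T$. One can also compute a Boolean UCQ that is true exactly in the ABoxes inconsistent with $\mathcal T$.*

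A *tiling system* is a finite set $\Theta$ with two binary relations $\sim_h$ and $\sim_v$. A *tiling* of a subset of $\mathbb N^2$ is a map $f$ into $\Theta$ such that $f(i,j)\sim_h f(i+1,j)$ and $f(i,j)\sim_v f(i,j+1)$ whenever the points involved belong to the subset.

**Proposition 2.** *The following problems are undecidable.*

1. *Given a tiling system, is there a tiling of $\mathbb N^2$ with some period $n\geq1$ in both coordinates? [11]*
2. *Given a tiling system and tiles $t_{\mathrm{in}},t_{\mathrm{fin}}$, is there a tiling $f$ of some rectangle $\{0,\dots,m\}\times\{0,\dots,n\}$ with $f(0,0)=t_{\mathrm{in}}$ and $f(m,n)=t_{\mathrm{fin}}$? [10, 14]*

Finally, *guarded negation fixpoint logic* (GNFP) builds formulas from atoms and equalities by $\wedge$, $\vee$, $\exists$, guarded negation and least fixpoints. A guarded negation has the form $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains the free variables of $\varphi$. In particular, sentences can be freely negated. Fixpoint definitions are positive, have no first-order parameters and are guarded by an atom. Fixpoint variables are never used as guards.

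**Proposition 3 ([2]; see [1, Section 2] for this formulation).** *Finite satisfiability is decidable for GNFP with constants and simultaneous fixpoints.*

## 3 Framework

We recall the notions of [16]. An *epistemic dependency* is a sentence

$$\forall\mathbf x_1,\mathbf x_2\,(Kq_b(\mathbf x_1,\mathbf x_2)\to Kq_h(\mathbf x_2)),$$

where the *body* $q_b$ is a CQ and the *head* $q_h$ is a CQ or $\bot$. A theory $\mathcal T\cup\mathcal C$ *satisfies* it if, whenever it entails $q_b(\mathbf c_1,\mathbf c_2)$ for some tuples of individuals, it also entails $q_h(\mathbf c_2)$. A *policy* is a finite set of EDs.

We write $\beta\to\exists\mathbf z\,\eta$ for the ED in which all variables of the conjunction $\beta$ are universally quantified. If $\mathcal T\cup\mathcal C$ is consistent and $\mathcal T$ mentions no predicate of an ED, then satisfying the ED just means that the corresponding first-order implication is true in $\mathcal C$. In that case it does not matter how the body variables absent from the head are quantified.

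An ED is a *denial* if its head is $\bot$. It is *full* if its head has no existential variable, so denials are full. It is *linear* if its body has one atom, and *self-join-free* if no predicate occurs twice in the whole ED. Its body *has a join* if two of its atoms share a variable. A *copy* of an ED is obtained by renaming its predicates injectively.

The *binary* EDs are the counterparts of DL-Lite$_\mathcal R$ inclusions. They have one of two forms:

- $\forall x\,(KB_1\to KB_2)$, with each $B_i$ of the form $A(x)$, $\exists y\,R(x,y)$ or $\exists y\,R(y,x)$;
- $\forall x,y\,(KS_1\to KS_2)$, with each $S_i$ of the form $R(x,y)$ or $R(y,x)$.

Consider the directed graph on predicates that has an edge from the left to the right side of each inclusion of $\mathcal T$, and from each body predicate to each head predicate of each ED of $\mathcal P$. The policy $\mathcal P$ is *acyclic for* $\mathcal T$ if no cycle uses an edge of the second kind.

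**Definition 1 (Censor).** Fix $\mathcal T$ and $\mathcal P$, and let $\mathcal A$ be consistent with $\mathcal T$. A (GA) *censor* of $\mathcal A$ is a set $\mathcal C\subseteq\mathsf{cl}_\mathcal T(\mathcal A)$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is inclusion-maximal. We denote by $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ the intersection of the optimal censors. A Boolean UCQ is *IGA-entailed* if it follows from $\mathcal T\cup\mathcal C_{\mathsf{IGA}}(\mathcal A)$.

The empty set is always a censor, and every censor extends to an optimal one.

**Definition 2 (Safety).** The pair $\langle\mathcal T,\mathcal P\rangle$ is *safe* if $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ is a censor of $\mathcal A$ for every ABox $\mathcal A$ consistent with $\mathcal T$.

Safety amounts to an indistinguishability requirement in the style of [5, 7]: the answers must look as if they came from data with nothing to hide.

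**Proposition 4.** *The set $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ is a censor iff there is an ABox $\mathcal A'$, consistent with $\mathcal T$, such that $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$ and the same Boolean UCQs are IGA-entailed on $\mathcal A$ and on $\mathcal A'$.*

*Proof.* Optimal censors are closed under $\mathsf{cl}_\mathcal T$, and hence so is their intersection. Moreover, if $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$, then $\mathcal C_{\mathsf{IGA}}(\mathcal A')=\mathsf{cl}_\mathcal T(\mathcal A')$. For $(\Rightarrow)$, take $\mathcal A'=\mathcal C_{\mathsf{IGA}}(\mathcal A)$. For $(\Leftarrow)$, agreement on ground atoms gives $\mathcal C_{\mathsf{IGA}}(\mathcal A)=\mathsf{cl}_\mathcal T(\mathcal A')$, which complies with the policy. ∎

## 4 Safe Classes of EDs

In this section the TBox is empty. A *model* of a policy is a finite set of facts that satisfies it, and implication and equivalence refer to these models.

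We first relate the two known classes to closure properties. Characterizations of this kind are known for database dependencies and schema mappings [9, 15, 18]. We include the proofs because we need them for finite models, with constants and denials. Fix a policy $\mathcal P$ and let $\Gamma$ be its set of constants. In the next two lemmas, formulas only use the predicates and constants of $\mathcal P$, and we regard variables as individuals outside $\Gamma$ when convenient.

**Lemma 1.** *Let $\beta$ be a conjunction of atoms with a match in some model of $\mathcal P$. Let $\mathcal Q$ be a finite set of CQs whose free variables occur in $\beta$. Then there is a model $\mathcal M\supseteq\beta$ in which a query $q\in\mathcal Q$ is true only if $\mathcal P$ implies $\beta\to q$.*

*Proof.* Choose models $\mathcal M_0,\dots,\mathcal M_k$ with matches $\sigma_0,\dots,\sigma_k$ of $\beta$, so that every $q\in\mathcal Q$ for which $\beta\to q$ is not implied fails in some $\mathcal M_j$ under $\sigma_j$. Let $D_j$ consist of $\Gamma$ and the individuals of $\mathcal M_j$. Let $D$ be the disjoint union of $\mathit{vars}(\beta)$, $\Gamma$ and $\prod_jD_j$. Define $\pi_j:D\to D_j$ on these three parts as $\sigma_j$, the identity and the $j$-th projection, respectively.

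Let $\mathcal M$ be the set of facts over $D$ that every $\pi_j$ sends into $\mathcal M_j$. Then $\beta\subseteq\mathcal M$, and a query true in $\mathcal M$ is true in each $\mathcal M_j$ under $\sigma_j$. A match in $\mathcal M$ of the body of an ED gives a match in each $\mathcal M_j$. Hence that ED is not a denial, and the witnesses for its head in the $\mathcal M_j$ combine coordinatewise into witnesses in $\mathcal M$. ∎

**Lemma 2.** *The models of $\mathcal P$ are closed under intersection iff $\mathcal P$ is equivalent to a set of full EDs. They are closed under union iff $\mathcal P$ is equivalent to a set of linear EDs.*

*Proof.* Both "if" directions are immediate. For the converses, we replace each $\tau:\beta\to\exists\mathbf z\,\eta$ of $\mathcal P$ by EDs of the required kind that follow from $\mathcal P$ and imply $\tau$.

*Intersection.* If $\beta$ has no match in any model, use $\beta\to\bot$. Otherwise, obtain $\mathcal M$ from Lemma 1, taking for $\mathcal Q$ all the atoms over $\mathit{vars}(\beta)\cup\Gamma$. Obtain $\mathcal M'$ from $\mathcal M$ by giving fresh names to all other individuals. The model $\mathcal M\cap\mathcal M'$ contains $\beta$, so it contains an instance $\eta'$ of the head over $\mathit{vars}(\beta)\cup\Gamma$. The full ED $\beta\to\eta'$ is as required.

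*Union.* Let $\beta=\alpha_1\wedge\dots\wedge\alpha_n$. If some $\alpha_i$ has no match in any model, use $\alpha_i\to\bot$. Otherwise, obtain $\mathcal M_i$ by applying Lemma 1 to $\alpha_i$ and all CQs with at most as many atoms as $\eta$. Up to renaming of bound variables, there are finitely many of them. Call the individuals of $\mathcal M_i$ outside $\mathit{vars}(\alpha_i)\cup\Gamma$ *private*, and rename them so that they occur neither in $\beta$ nor in another $\mathcal M_j$.

The model $\bigcup_i\mathcal M_i$ contains $\beta$. So $\tau$ is not a denial, and the model contains an instance of its head. Split this instance into parts $\eta_i\subseteq\mathcal M_i$. For each nonempty part, let $q_i$ be $\eta_i$ with its private individuals existentially quantified. The linear EDs $\alpha_i\to q_i$ follow from $\mathcal P$. They imply $\tau$ because no two $q_i$ share an existential variable. ∎

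We can now prove a converse of [16, Theorem 1].

**Theorem 1.** *Let $\mathcal L$ be a class of EDs that is closed under taking copies and contains every ED, with or without constants, that is both full and linear. Then $\langle\emptyset,\mathcal P\rangle$ is safe for every policy $\mathcal P\subseteq\mathcal L$ iff one of the following holds:*

1. *every ED of $\mathcal L$ is equivalent to a set of full EDs;*
2. *every ED of $\mathcal L$ is equivalent to a set of linear EDs.*

*Proof.* $(\Leftarrow)$ In case 1, censors are closed under intersection. In case 2, they are closed under union, so there is only one optimal censor.

$(\Rightarrow)$ Suppose that both conditions fail. By Lemma 2, some $\tau\in\mathcal L$ has models $\mathcal M_1,\mathcal M_2$ whose intersection violates $\tau$, and some $\rho\in\mathcal L$ has models $\mathcal N_1,\mathcal N_2$ whose union violates $\rho$. We may assume that $\tau$ and $\rho$ share no predicate, and that each of these models only uses the predicates of its ED.

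Put $\mathcal C_i=\mathcal M_i\cup\mathcal N_i$ and $\mathcal A=\mathcal C_1\cup\mathcal C_2$. Let $\mathcal P\subseteq\mathcal L$ consist of $\tau$, $\rho$ and the ground EDs

$$\alpha\to\alpha'\qquad\text{for } i\in\{1,2\},\ \alpha\in\mathcal C_i\setminus\mathcal C_{3-i},\ \alpha'\in\mathcal C_i.$$

Both $\mathcal C_1$ and $\mathcal C_2$ are censors of $\mathcal A$, and they are incomparable because their union violates $\rho$. A censor contained in neither of them would contain both, by the ground EDs, which is impossible. Thus they are the only optimal censors, and their intersection violates $\tau$. ∎

## 5 Negative Results

Outside the two classes, safety therefore has to be established policy by policy. We now show that no algorithm can do this.

Both of our tiling reductions detect a grid cell that fails to close by putting incompatible marks on its two endpoints. This idea has been used for description logics with functional roles, e.g. in [14]. Here functionality is not available, and a censor can only use the marks that the ABox contains. The reductions must therefore force the marks to be present.

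### 5.1 One Step beyond Full EDs

**Theorem 2.** *Let $\tau$ be any fixed self-join-free ED that is not full. It is undecidable whether $\langle\emptyset,\mathcal P\cup\{\tau\}\rangle$ is safe, given a set $\mathcal P$ of full EDs such that $\mathcal P\cup\{\tau\}$ is acyclic.*

*Proof.* Write $\tau$ as $\beta(\mathbf x)\to\exists\mathbf z\,\eta(\mathbf x,\mathbf z)$, where $\mathbf x$ lists all the variables of $\beta$. Fix an atom $\gamma$ of $\eta$ and an existential variable $z$ occurring in $\gamma$. Let $\eta[\mathbf x;y]$ be $\eta$ with every existential variable replaced by $y$.

We reduce from Proposition 2(1). Take fresh roles $R_h,R_v$, fresh concepts $T_t$ for $t\in\Theta$, and fresh variables $u,u',y,y',w,w'$. The policy $\mathcal P$ consists of the following EDs, for all $d\in\{h,v\}$ and $t,t'\in\Theta$:

$$\begin{array}{lll}
(1)&\beta\wedge R_d(u,y)\to\eta[\mathbf x;y]\\
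(2)&\alpha\wedge T_t(z)\wedge R_h(z,y)\wedge R_v(z,y')\to\bot&\text{for }\alpha\in\{\gamma,\,R_h(u,z),\,R_v(u,z)\}\\
(3)&R_h(u,y)\wedge R_v(u',y)\to\bot\\
(4)&\beta\wedge R_h(u,y)\wedge R_v(y,w)\wedge R_v(u,y')\wedge R_h(y',w')\to\bot\\
(5)&\beta\wedge T_t(u)\wedge R_d(u,y)\wedge T_{t'}(y)\to\bot&\text{if }t\not\sim_d t'.
\end{array}$$

The only bodies that mention a predicate of $\eta$ belong to the denials (2), so $\mathcal P\cup\{\tau\}$ is acyclic.

Intuitively, it takes a tile and two edges to keep a witness for $\tau$ out of a censor, and these edges create further witnesses. By (3), a grid cell can be disclosed only if it does not close. By (4), such a cell would keep $\beta$ out of the intersection.

We prove that a periodic tiling exists iff the policy is unsafe.

$(\Rightarrow)$ Let $f$ have period $n$, where we may assume $n\geq2$. Regard the points of $\mathbb Z_n^2$ as fresh individuals, and fix a tuple $\mathbf a$ of individuals. Let $\mathcal A$ consist of $\beta(\mathbf a)$ and, for every point $p$, of $\eta[\mathbf a;p]$ and

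$$\mathcal F_p=\{T_{f(p)}(p),\ R_h(p,p+(1,0)),\ R_v(p,p+(0,1))\}.$$

Each $\mathcal F_p$ is a censor, because $p$ and its two neighbours are distinct. By (2), an optimal censor extending $\mathcal F_p$ omits the instance of $\gamma$ in $\eta[\mathbf a;p]$. Hence $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ contains no instance of $\gamma$.

Now let $\mathcal C$ be any optimal censor, and call $p$ *free* if $\mathcal F_p\not\subseteq\mathcal C$. By (2), the target of every $R_h$- or $R_v$-fact of $\mathcal C$ is free. If there is no such fact, all points are free, so in any case a free point exists.

Add to $\mathcal C$ the facts $\beta(\mathbf a)$, and $\eta[\mathbf a;p]$ for all free $p$. Since $\mathbf a$ is the only match of $\beta$ in $\mathcal A$, the resulting set satisfies $\tau$ and (1)–(3). A match of (4) would send $w$ and $w'$ to the same point and so violate (3). The denials (5) have no match in $\mathcal A$. The set is thus a censor, and optimality gives $\beta(\mathbf a)\subseteq\mathcal C$. It follows that $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ violates $\tau$.

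$(\Leftarrow)$ Suppose that $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ is not a censor. Full EDs are preserved under intersection, so it contains some $\beta(\mathbf a)$ and no instance of $\eta(\mathbf a,\mathbf z)$. Let $D$ be the set of values of $z$ in the matches of $\eta(\mathbf a,\mathbf z)$ in $\mathcal A$. This set is finite, and it is nonempty because optimal censors satisfy $\tau$.

Take $c\in D$ and a match with $z\mapsto c$. One of its facts is missing from some optimal censor $\mathcal C_c$. Adding this fact to $\mathcal C_c$ violates an ED whose body mentions its predicate, which must be (2) with $\alpha=\gamma$. As $\tau$ is self-join-free, the missing fact is the instance of $\gamma$, and the violation maps $z$ to $c$. So $\mathcal C_c$ contains facts

$$T_{f(c)}(c),\qquad R_h(c,h(c)),\qquad R_v(c,v(c))$$

for some tile $f(c)$ and individuals $h(c),v(c)$. Since $\beta(\mathbf a)\subseteq\mathcal C_c$, (1) gives $h(c),v(c)\in D$. By (2) and (3), the individuals $c,h(c),v(c)$ are distinct.

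Every censor extends to an optimal one, which contains $\beta(\mathbf a)$. Hence no censor contains a match of the atoms that follow $\beta$ in (4) or (5). If $vh(c)\neq hv(c)$, then

$$\{R_h(c,h(c)),\ R_v(h(c),vh(c)),\ R_v(c,v(c)),\ R_h(v(c),hv(c))\}$$

satisfies (3), and vacuously all other EDs. It would be a censor containing such a match, so $h$ and $v$ commute. Likewise, $\{T_{f(c)}(c),R_d(c,d(c)),T_{f(d(c))}(d(c))\}$ is a censor for $d\in\{h,v\}$, and so $f(c)\sim_d f(d(c))$.

Since $D$ is finite, there is $n\geq1$ with $h^{2n}=h^n$ and $v^{2n}=v^n$. For any $c\in D$, the map $(i,j)\mapsto f(h^{n+i}v^{n+j}(c))$ is a tiling with period $n$. ∎

It follows that no effective syntactic condition, however global, captures the safe acyclic policies.

**Corollary 1.** *Over the empty TBox, no recursively enumerable set of safe acyclic policies contains an equivalent of every safe acyclic policy.*

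*Proof.* Equivalence of acyclic policies is decidable because their chase terminates, and equivalent policies have the same censors. Such a set would thus make the safety of acyclic policies semidecidable. Unsafety is semidecidable by enumerating ABoxes, so this contradicts Theorem 2. ∎

The reduction also applies to the precision of IGA-entailment as an approximation of *skeptical entailment*, i.e. entailment by every optimal censor.

**Corollary 2.** *Let $q=C(0)\wedge\exists y\,B(y)$ and let the TBox be empty. Given a full acyclic policy, it is undecidable whether IGA-entailment and skeptical entailment of $q$ agree on all ABoxes.*

*Proof.* Build $\mathcal P$ for $\tau:C(0)\to\exists y\,B(y)$, but leave $\tau$ out of the policy. The argument for $(\Rightarrow)$ gives an ABox on which $q$ holds in all optimal censors and fails in their intersection. Conversely, any such ABox contains a $B$-fact, while its intersection contains $C(0)$ and no $B$-fact. This is all that the argument for $(\Leftarrow)$ needs. ∎

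### 5.2 Binary EDs

The denial (4) inspects a whole grid cell. We next show that undecidability persists when each ED only sees one individual or one edge.

It is convenient to use an intermediate notation. A *rule system* is a finite set of rules of the following four kinds, where $X,Y,Y_j$ are concepts and $R,S$ are roles:

- $X\Rightarrow Y_1\vee\dots\vee Y_k$, with $k\geq0$: every individual in $X$ is in some $Y_j$;
- $X\Rightarrow_R Y$: every individual in $X$ has an $R$-successor, and all targets of $R$ are in $Y$;
- $R\Rightarrow S$: the role $R$ is included in $S$;
- $X\mathbin\#Y$: the concepts $X$ and $Y$ are disjoint.

A *model* of the system is a finite set of facts in which all its rules are true.

We translate a rule system into a TBox and a policy. Rules of the second and third kind become binary EDs, and $X\mathbin\#Y$ becomes $X(x)\wedge Y(x)\to\bot$. For each rule of the first kind we take a fresh role $S$, the TBox axioms $Y_j\sqsubseteq\exists S$, and the EDs

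$$X(x)\to\exists y\,S(x,y),\qquad S(x,y)\to\bot.$$

The TBox entails no new facts, and $S$-facts belong to no censor, so we can ignore them. Without them, $\exists y\,S(c,y)$ is entailed exactly when some $Y_j(c)$ is present. (Disjunction arises in a related way in DL-Lite with closed predicates [13].) Thus the censors of an ABox are the models of the rule system that it contains. We call the system *safe* if its translation is.

Let $\mathcal R$ be a rule system with two concepts $F_1,F_2$ that occur only on the left of rules of the first kind. An *irreconcilable pair* consists of models $\mathcal C_1\ni F_1(c)$ and $\mathcal C_2\ni F_2(c)$, for some $c$, such that no model included in $\mathcal C_1\cup\mathcal C_2$ contains both $F_1(c)$ and $F_2(c)$.

We build a system $\mathcal R^*$ from $\mathcal R$ in two steps. First, for each rule $X\mathbin\#Y$ we take four fresh concepts $X^1,X^2,Y^1,Y^2$, specific to this rule and called *tags*. We replace the rule by

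$$X\Rightarrow X^j,\qquad Y\Rightarrow Y^j,\qquad X^j\mathbin\#Y^j\qquad(j=1,2).$$

Second, with fresh concepts $B,B_1,B_2$, we add

$$B\Rightarrow B_1\vee B_2,\qquad B_1\mathbin\#F_1,\qquad B_2\mathbin\#F_2.$$

The tags allow a single censor to exclude both sides of a conflict. As the next proof shows, this leaves the rule for $B$ as the only one that can fail in the intersection.

**Lemma 3.** *The system $\mathcal R^*$ is unsafe iff $\mathcal R$ has an irreconcilable pair.*

*Proof.* For a set $\mathcal C$ of facts over the predicates of $\mathcal R$, let $\mathcal C^*$ be $\mathcal C$ together with the tag facts that it requires. If $\mathcal C$ is a model of $\mathcal R$, then $\mathcal C^*$ is a model of $\mathcal R^*$. Conversely, restricting a model of $\mathcal R^*$ to the predicates of $\mathcal R$ gives a model $\mathcal C$ of $\mathcal R$, and the original model includes $\mathcal C^*$.

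$(\Leftarrow)$ Let $\mathcal C_1,\mathcal C_2$ be an irreconcilable pair, and put

$$\mathcal A=\mathcal C_1^*\cup\mathcal C_2^*\cup\{B(c),B_1(c),B_2(c)\}.$$

An optimal censor extending $\mathcal C_i^*$ omits $B_i(c)$. On the other hand, every optimal censor omits some $F_i(c)$, and therefore contains $B_i(c)$ and $B(c)$. So the intersection contains $B(c)$ but neither $B_1(c)$ nor $B_2(c)$.

$(\Rightarrow)$ Suppose that there is no irreconcilable pair. Let $\mathcal A$ be any ABox and let $\mathcal I=\mathcal C_{\mathsf{IGA}}(\mathcal A)$. Disjointness rules and the rules requiring tags are preserved under intersection, so they hold in $\mathcal I$.

We next consider the rules kept from $\mathcal R$. Define a set $\mathcal Z$ as follows, for each former rule $X\mathbin\#Y$ and each individual $c$:

- if all four tags hold at $c$ in $\mathcal A$, put $X^1(c)$ and $Y^2(c)$ in $\mathcal Z$;
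- if both tags of one side hold at $c$, and exactly one tag of the other side does, put the latter in $\mathcal Z$.

Then $\mathcal Z$ is a censor. Let $\mathcal C_0$ be an optimal censor extending it. If $X(c)\in\mathcal C_0$, then $\mathcal C_0$ contains $X^1(c)$ and $X^2(c)$. Hence $\mathcal A$ contains neither $Y^1(c)$ nor $Y^2(c)$, for otherwise $\mathcal Z$ would contain one of them. The same holds with $X$ and $Y$ exchanged.

Let $\mathcal M$ be the restriction of $\mathcal C_0$ to the predicates of $\mathcal R$ other than $F_1,F_2$. Then $\mathcal M^*$ is a censor and, by the last observation, none of its facts violates a disjointness rule together with a fact of $\mathcal A$. All other rules are preserved under union. So $\mathcal M^*$ can be added to any censor, which gives $\mathcal M\subseteq\mathcal I\subseteq\mathcal C_0$. If the premise of a rule kept from $\mathcal R$ holds in $\mathcal I$, its conclusion is witnessed in $\mathcal C_0$. The witnesses belong to $\mathcal M$, and hence to $\mathcal I$.

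Finally, suppose that $\mathcal I$ contains $B(c)$ but no $B_i(c)$. Let $J=\{i\mid B_i(c)\in\mathcal A\}$. For each $i\in J$, some optimal censor omits $B_i(c)$ and must therefore contain $F_i(c)$. We claim that one censor contains $F_i(c)$ for all $i\in J$. This is clear if $|J|\leq1$. Otherwise, restrict the two censors to the predicates of $\mathcal R$. The restrictions are not irreconcilable, so their union includes a model $\mathcal C$ with both facts, and $\mathcal C^*$ is the censor we want. An optimal censor extending the one given by the claim contains no $B_i(c)$, and so it omits $B(c)$. This contradicts $B(c)\in\mathcal I$. ∎

We now encode an instance of Proposition 2(2) into a rule system $\mathcal R$. The system has two *sides* $i\in\{1,2\}$. Each side generates a grid-like structure, together with all the facts that a token needs to move in it. To reconcile two models, their tokens must walk together, and either go on forever or perform a test that ends on two different individuals. This will be impossible exactly when the two structures coincide on a finite tiled rectangle.

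*Labels.* A label of side 1 is a pair $(t,\Delta)$, with $t\in\Theta$ and a set $\Delta\subseteq\{h,v\}$ of *directions*, such that $\Delta=\emptyset$ only if $t=t_{\mathrm{fin}}$. The directions are those in which the rectangle continues. The label is *initial* if $t=t_{\mathrm{in}}$. For $d\in\Delta$, its *$d$-successors* are the labels $(t',\Delta')$ with $t\sim_dt'$ and $\Delta'\setminus\{d\}=\Delta\setminus\{d\}$. Side 2 has a single label, which is initial, has both directions, and is its own $h$- and $v$-successor.

*Instructions and actions.* The *instructions* are the words

$$\mathsf w,\quad h\mathsf w,\quad v\mathsf w,\quad \mathsf s,\quad h\mathsf s,\quad v\mathsf s,\quad hv\mathsf s,\quad vh\mathsf s.$$

A token follows the listed directions from left to right, and then walks on ($\mathsf w$) or stops ($\mathsf s$). An *action* gives one instruction to each token. There are two *moves* and four *tests*:

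$$(h\mathsf w,h\mathsf w),\ (v\mathsf w,v\mathsf w);\qquad(\mathsf s,\mathsf s),\ (h\mathsf s,h\mathsf s),\ (v\mathsf s,v\mathsf s),\ (hv\mathsf s,vh\mathsf s).$$

An instruction or action is *available* at a label if the label has all the directions that it mentions. If $dp$ is available at a label, then $p$ is available at all its $d$-successors.

*Rules.* For each side $i$, each action $a=(p_1,p_2)$ and each instruction $dp$ with $d\in\{h,v\}$, the token rules are:

$$\begin{array}{ll}
(6)&Q^i_{\mathsf w}\Rightarrow\bigvee_{a'}A^i_{a'},\qquad A^i_a\Rightarrow Q^i_{p_i},\qquad Q^i_{dp}\Rightarrow_{M^i_{dp}}Q^i_p,\\[2pt]
(7)&A^1_a\mathbin\#A^2_{a'}\ \text{ for all actions }a'\neq a,\qquad Q^1_{\mathsf s}\mathbin\#Q^2_{\mathsf s}.
\end{array}$$

For each label $e$ of side $i$, with $d$ ranging over the directions of $e$, the grid rules are:

$$\begin{array}{ll}
(8)&L_e\Rightarrow_{E_{e,d}}N_{e,d},\qquad N_{e,d}\Rightarrow\bigvee\{L_{e'}\mid e'\text{ is a }d\text{-successor of }e\},\\[2pt]
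(9)&L_e\mathbin\#L_{e'}\ \text{ for all labels }e'\neq e\text{ of side }i,\\[2pt]
(10)&L_e\Rightarrow Q^i_{\mathsf w},\qquad L_e\Rightarrow A^i_a,\qquad E_{e,d}\Rightarrow M^i_{dp}\quad\text{for all }a\text{ and }dp\text{ available at }e.
\end{array}$$

The entry rules of side $i$ are:

$$(11)\quad F_i\Rightarrow Q^i_{\mathsf w},\qquad F_i\Rightarrow Q^{3-i}_{\mathsf w}\vee\bigvee\{L_e\mid e\text{ is an initial label of side }i\}.$$

**Lemma 4.** *The system $\mathcal R$ has an irreconcilable pair iff the rectangle tiling instance has a solution.*

*Proof.* $(\Leftarrow)$ Regard the points of a tiled rectangle as individuals, and let $c=(0,0)$. On side 1, label each point by its tile and the directions in which it has a neighbour. On side 2, give each point the only label, and let a point without a $d$-neighbour be its own $d$-neighbour.

Let $\mathcal C_i$ consist of $F_i(c)$ and the following facts, for each point $x$ with label $e$ on side $i$:

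- $L_e(x)$, and $Q^i_p(x)$ and $A^i_a(x)$ for all $p$ and $a$ available at $e$;
- for each direction $d$ of $e$, with $y$ the $d$-neighbour of $x$: $E_{e,d}(x,y)$, $N_{e,d}(y)$, and $M^i_{dp}(x,y)$ for all $dp$ available at $e$.

The set $\mathcal C_i$ only uses predicates of side $i$, so it satisfies (7). It satisfies (6) because $(\mathsf s,\mathsf s)$ is always available and availability passes to successors. The other rules hold by construction.

Suppose that a model $\mathcal C\subseteq\mathcal C_1\cup\mathcal C_2$ contains $F_1(c)$ and $F_2(c)$. By (11), it contains $Q^1_{\mathsf w}(c)$ and $Q^2_{\mathsf w}(c)$. Among the points $x$ with $Q^1_{\mathsf w}(x),Q^2_{\mathsf w}(x)\in\mathcal C$, take one with the largest sum of coordinates. By (6) and (7), there is an action $a$ with $A^1_a(x),A^2_a(x)\in\mathcal C$. It is available at $x$ on side 1, so both tokens follow actual edges of the rectangle. If $a$ is a move, both $Q^i_{\mathsf w}$ hold at a neighbour of $x$, against the choice of $x$. If $a$ is a test, both $Q^i_{\mathsf s}$ hold at the same point, against (7). So the pair is irreconcilable.

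$(\Rightarrow)$ Let $\mathcal C_1\ni F_1(c)$ and $\mathcal C_2\ni F_2(c)$ be irreconcilable. Then:

> $(\ast)$ No model included in $\mathcal C_1\cup\mathcal C_2$ contains both $Q^1_{\mathsf w}(c)$ and $Q^2_{\mathsf w}(c)$.

Indeed, $F_1(c)$ and $F_2(c)$ could be added to such a model. Applying $(\ast)$ to $\mathcal C_i$ itself, we see from (11) that $c$ has an initial label of side $i$ in $\mathcal C_i$.

Let $D_i$ be the set of individuals that have a label of side $i$ in $\mathcal C_i$. This label is unique by (9). For each $x\in D_i$ with label $e$, and each direction $d$ of $e$, choose $d_i(x)$ such that $E_{e,d}(x,d_i(x))\in\mathcal C_i$. By (8), it exists, belongs to $D_i$, and its label is a $d$-successor of $e$.

Let $x\in D_1\cap D_2$, and let $a=(p_1,p_2)$ be available at its label of side 1. We define a set $\mathsf{run}(x,a)$ as follows. For each $i$, it contains $Q^i_{\mathsf w}(x)$, $A^i_a(x)$ and $Q^i_{p_i}(x)$. Whenever it contains $Q^i_{dp}(y)$, it also contains $M^i_{dp}(y,d_i(y))$ and $Q^i_p(d_i(y))$. By (6) and (10), this set is included in $\mathcal C_1\cup\mathcal C_2$.

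Say that there is a *common step* from $x\in D_1\cap D_2$ to $y$ if $y=d_1(x)=d_2(x)$ for some $d$. Let $D$ be the set of individuals reachable from $c$ by common steps. We prove two properties.

*(a) Every test available at the side-1 label of $x\in D$ ends with both tokens on the same individual.* Suppose that some test $a$ does not. Take a path of common steps from $c$ to $x$ without repetitions, and form the union of $\mathsf{run}(x,a)$ and the runs of the moves along the path. In this union, each individual carries at most one action, and each $Q^i_{\mathsf w}$-fact comes with an action. The only two $Q^i_{\mathsf s}$-facts are on different individuals. The union is thus a model, contradicting $(\ast)$.

*(b) There is no infinite sequence of common steps from $c$.* Otherwise, follow the sequence until an individual is reached for the second time. The union of the runs of these moves has exactly one action on each individual visited, and no $Q^i_{\mathsf s}$-fact. It is again a model, contradicting $(\ast)$.

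From now on, labels and directions refer to side 1. If $x\in D$ has direction $d$, then (a) applied to $(d\mathsf s,d\mathsf s)$ gives $d_1(x)=d_2(x)\in D$. Call this individual $d(x)$. If $x$ has both directions, then $h(x)$ has direction $v$ and $v(x)$ has direction $h$. So (a) applied to $(hv\mathsf s,vh\mathsf s)$ gives $v(h(x))=h(v(x))$.

By (b), there is a least $m$ such that $h^m(c)$ lacks direction $h$, and a least $n$ such that $v^n(c)$ lacks direction $v$. Put $g(k,l)=v^l(h^k(c))$. A step in one direction preserves the presence or absence of the other. Hence, by induction on $l\leq n$, the following holds for all $k\leq m$:

- $g(k,l)$ is defined;
- it has direction $h$ iff $k<m$, and direction $v$ iff $l<n$;
- if $k<m$, then $h(g(k,l))=g(k+1,l)$.

The tiles in the labels of the $g(k,l)$ therefore tile a rectangle. The tile of $g(0,0)$ is $t_{\mathrm{in}}$. Since $g(m,n)$ has no direction, its tile is $t_{\mathrm{fin}}$. ∎

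**Theorem 3.** *Safety of $\langle\mathcal T,\mathcal P\rangle$ is undecidable even if $\mathcal T$ only has axioms $A\sqsubseteq\exists S$, and $\mathcal P$ is acyclic for $\mathcal T$ and consists of binary EDs and denials of the forms $S(x,y)\to\bot$ and $A(x)\wedge A'(x)\to\bot$.*

*Proof.* By Lemmas 3 and 4, the translation of $\mathcal R^*$ is unsafe iff the tiling instance has a solution. It remains to check acyclicity. The edges produced by a rule of the first kind all enter its fresh role, from which no predicate can be reached. The remaining edges are

$$L_e\to E_{e,d}\to N_{e,d},\qquad E_{e,d}\to M^i_{dp},\qquad Q^i_{dp}\to M^i_{dp}\to Q^i_p.$$

They form no cycle, because instructions get shorter along the last group. ∎

### 5.3 One Step beyond Linear EDs

The only non-linear EDs in Theorem 3 are the concept disjointness denials. Any self-join-free ED with a join can take their place.

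**Theorem 4.** *Let $\delta$ be any fixed self-join-free ED whose body has a join. Safety is undecidable for DL-Lite$_\mathcal R$ TBoxes and policies consisting of linear EDs and copies of $\delta$. For $\delta:U(x,y)\wedge V(x,y)\to\bot$, a single copy suffices.*

*Proof.* Take $\langle\mathcal T,\mathcal P\rangle$ as in Theorem 3, with two-atom denials $X_k(x)\wedge Y_k(x)\to\bot$ for $1\leq k\leq r$. Let $\delta_k$ be a copy of $\delta$ over fresh predicates. If $\delta$ is not a denial, add linear denials forbidding all facts over the head predicates of $\delta_k$. We can then ignore those facts, and $\delta_k$ acts as a denial.

Let $\alpha_k$ and $\alpha'_k$ be two body atoms of $\delta_k$ that share a variable $x$. Let $\theta$ replace all other variables by a constant $0$. Obtain $\mathcal P'$ by replacing the $k$-th denial with $\delta_k$ and the linear EDs

$$X_k(x)\to\theta(\alpha_k),\qquad Y_k(x)\to\theta(\gamma),\qquad\alpha_k\to X_k(x),\qquad\alpha'_k\to Y_k(x),$$

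where $\gamma$ ranges over the body atoms of $\delta_k$ other than $\alpha_k$.

Call a fact *new* if it uses a body predicate of some $\delta_k$, and *old* otherwise. Through the first two kinds of EDs, an old fact *requires* some new facts. Through the last two, a new fact *depends on* at most one old fact. Given an ABox $\mathcal A'$, let $\mathcal A$ be the set of its old facts whose required facts are all in $\mathcal A'$. Every ABox of old facts arises in this way. For $\mathcal C\subseteq\mathcal A$, let $\mathcal C^+$ be $\mathcal C$ together with all new facts of $\mathcal A'$ that depend on no fact outside $\mathcal C$.

Let $\mathcal C'$ be a $\mathcal P'$-censor of $\mathcal A'$ with old part $\mathcal C$. Then $\mathcal C\subseteq\mathcal A$ and $\mathcal C'\subseteq\mathcal C^+$. Moreover, $\mathcal C$ is a $\mathcal P$-censor, because $X_k(c)$ and $Y_k(c)$ together require a match of the body of $\delta_k$.

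Conversely, let $\mathcal C$ be a $\mathcal P$-censor of $\mathcal A$. A required fact depends at most on the fact that requires it, so $\mathcal C^+$ contains all the facts required by $\mathcal C$. A match of the body of $\delta_k$ in $\mathcal C^+$ would put some $X_k(c)$ and $Y_k(c)$ in $\mathcal C$. Hence $\mathcal C^+$ is a $\mathcal P'$-censor.

Thus $\mathcal C\mapsto\mathcal C^+$ is a bijection between the optimal censors of $\mathcal A$ and those of $\mathcal A'$. It commutes with intersections, since each new fact depends on at most one old fact. So $\mathcal C_{\mathsf{IGA}}(\mathcal A')=\mathcal C_{\mathsf{IGA}}(\mathcal A)^+$, and one intersection is a censor iff the other is. Therefore $\langle\mathcal T,\mathcal P'\rangle$ is safe iff $\langle\mathcal T,\mathcal P\rangle$ is.

For the last claim, apply the same argument to the denials $\delta_k:U(x,k)\wedge V(x,k)\to\bot$, where $1,\dots,r$ are constants. Then replace all of them by $U(x,y)\wedge V(x,y)\to\bot$. This only adds conflicts between facts $U(c,c')$ and $V(c,c')$ with $c'\notin\{1,\dots,r\}$. Such facts match no atom of any other ED. They are therefore censored independently of the rest, and do not affect safety. ∎

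## 6 A Decidable Class of Policies

We now show that, for denials, the join in Theorem 4 is necessary. Without joins, the number of optimal censors is bounded independently of the ABox, and each of them is definable in GNFP. This case includes the policy of [16, Example 3].

**Theorem 5.** *Safety is decidable for DL-Lite$_\mathcal R$ TBoxes and policies consisting of linear EDs and denials whose bodies have no join.*

*Proof.* Let $\mathcal P$ consist of a set $\mathcal P_0$ of linear EDs and a set of denials without joins. It suffices to consider ABoxes $\mathcal A$ over the predicates of $\mathcal T$ and $\mathcal P$ that are consistent with $\mathcal T$ and satisfy $\mathcal A=\mathsf{cl}_\mathcal T(\mathcal A)$. We construct a GNFP sentence whose finite models are the counterexamples to safety among them.

A *selection* $s$ chooses one atom from each of the denials. Let $\mathcal P_s$ consist of $\mathcal P_0$ and the denials reduced to their chosen atoms, with the quantification of the remaining variables unchanged. As its atoms share no variable, a denial is violated iff all its one-atom reductions are. So a set is a $\mathcal P$-censor iff it is a $\mathcal P_s$-censor for some $s$.

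By Proposition 1, being a $\mathcal P_s$-censor amounts to being a subset of $\mathcal A$ that satisfies finitely many first-order implications

$$R(\mathbf y)\wedge\varepsilon(\mathbf y)\to\psi(\mathbf y).$$

Here $\varepsilon$ is a conjunction of equalities, accounting for constants and repeated variables, and $\psi$ is positive existential or $\bot$. These implications are preserved under union, so there is a greatest $\mathcal P_s$-censor $\mathcal C_s$. It is obtained by repeatedly deleting the facts that violate an implication. The deleted facts form the simultaneous least fixpoint of

$$\mathit{Del}_R(\mathbf y)\ \leftarrow\ R(\mathbf y)\wedge\bigvee\big(\varepsilon(\mathbf y)\wedge R(\mathbf y)\wedge\neg\psi'(\mathbf y)\big).$$

The disjunction ranges over the implications for $R$, and $\psi'$ results from $\psi$ by replacing each relational atom $S(\mathbf t)$ with $S(\mathbf t)\wedge\neg\mathit{Del}_S(\mathbf t)$. Every negation is guarded, and every $\mathit{Del}_S$ occurs under two negations. Thus a GNFP formula $\mathit{In}^s_R(\mathbf y)$ expresses that $R(\mathbf y)\in\mathcal C_s$.

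The optimal censors are the maximal sets among the finitely many $\mathcal C_s$. The inclusion $\mathcal C_s\subseteq\mathcal C_{s'}$ is expressed by the GNFP sentence

$$\bigwedge_R\neg\exists\mathbf y\,\big(\mathit{In}^s_R(\mathbf y)\wedge R(\mathbf y)\wedge\neg\mathit{In}^{s'}_R(\mathbf y)\big).$$

A Boolean combination $\mathit{Max}_s$ of these sentences expresses that $\mathcal C_s$ is maximal. Membership in $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ is then defined by

$$\mathit{IGA}_R(\mathbf y)=R(\mathbf y)\wedge\bigwedge_s\big(\neg\mathit{Max}_s\vee\mathit{In}^s_R(\mathbf y)\big).$$

The intersection satisfies all denials. So it fails to be a censor iff, for one of the implications obtained from $\mathcal P_0$, the ABox satisfies

$$\exists\mathbf y\,\big(\mathit{IGA}_R(\mathbf y)\wedge\varepsilon(\mathbf y)\wedge R(\mathbf y)\wedge\neg\psi''(\mathbf y)\big),$$

where $\psi''$ results from $\psi$ by replacing each $S(\mathbf t)$ with $\mathit{IGA}_S(\mathbf t)$.

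Take the disjunction of these sentences. Conjoin it with sentences stating that distinct constants denote distinct elements, and that the ABox is consistent with $\mathcal T$ and closed under $\mathsf{cl}_\mathcal T$. These are in GNFP by Proposition 1. The result has a finite model iff $\langle\mathcal T,\mathcal P\rangle$ is unsafe, which is decidable by Proposition 3. ∎

Combining the previous results gives the following trichotomy.

**Corollary 3.** *Let $\delta$ be a self-join-free denial. Consider the pairs formed by a DL-Lite$_\mathcal R$ TBox and a policy consisting of linear EDs and copies of $\delta$.*

1. *If the body of $\delta$ has one atom, all pairs are safe.*
2. *If it has several atoms and no join, some pairs are unsafe, and safety is decidable.*
3. *If it has a join, safety is undecidable.*

*Proof.* Case 1 follows from [16, Theorem 1], which states that linear policies are safe. Case 3 is Theorem 4. In case 2, decidability is Theorem 5. Moreover, the models of $\delta$ are not closed under union, and those of $A(x)\to\exists y\,R(x,y)$ are not closed under intersection. Hence Lemma 2 and Theorem 1 yield an unsafe pair. ∎

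## 7 Conclusions

We studied when the intersection of the optimal GA censors complies with the policy on every ABox. Under the closure assumptions of Theorem 1, and up to equivalence over the empty TBox, the full and the linear EDs are the only maximal classes that guarantee it. Safe policies exist outside these classes, but they cannot be recognized algorithmically. One non-full ED among full ones is enough for undecidability, and so is one denial among linear EDs when a DL-Lite$_\mathcal R$ TBox is present. For self-join-free denials added to linear EDs, decidability depends exactly on the absence of joins.

Several cases remain open. Theorem 3 uses the TBox to express disjunction, and we do not know whether safety of binary EDs with two-atom denials is decidable over the empty TBox. Theorems 2 and 4 assume that the added ED is self-join-free. We also did not classify the extensions of linear EDs by rules such as $A(x)\wedge B(y)\to R(x,y)$, which have no join but are not denials. The exact complexity of the problem in Theorem 5 is open as well.
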